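# ON SUPER EFFICIENCY AND LAGRANGE MULTIPLIERS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 90C29, 90C46, 46A16

Constrained set-valued optimisation is studied in a Hausdorff linear topological objective space, ordered by a closed convex cone with a bounded base. Near cone-subconvexlikeness and Slater's condition are assumed. If the constraint space is finite dimensional, every super efficient element is shown to have a Lagrange multiplier of rank at most one, even when the objective space has trivial dual. If the objective space is metrisable, then, for each fixed ordering cone of this kind, the multiplier rule holds for all constraint spaces if and only if the objective space is locally convex. Finally, in $p$-normed spaces, the worst loss of super efficiency caused by dualising $m$ constraints is determined up to constants independent of $m$. In $L^p[0,1]$, $0<p<1$, it has order $m^{1/p-1}$.

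## 1. INTRODUCTION

A Lagrange multiplier replaces a constrained vector problem by an unconstrained one. Super efficiency was defined by Borwein and Zhuang [1] in normed spaces and by Zheng [2] in locally convex spaces. Multiplier theorems for it were given in [3] for convex problems, and by Rong and Wu [4], Mehra [5], Xu and Zhu [6] and Xia and Qiu [7] for set-valued problems under generalised convexity. More recently, García-Castaño and Melguizo Padial [8, 9] have used convex processes as multipliers. In all this work the objective space $Y$ is normed or locally convex.

Xu and Zhu [6] obtain two unconstrained programs. The first is scalar and is built from a continuous linear functional on $Y$. The second minimises $F+TG$, where $T$ is a positive operator. They deduce the second from the first, but its statement involves no functional on $Y$. In $L^p[0,1]$, $0\leqslant p<1$, the first program does not exist, whereas the second still makes sense. We therefore ask whether the second program needs local convexity. We have not found this question in the literature.

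Section 2 fixes the setting, which is that of [6] (bounded base, near subconvexlikeness, Slater's condition) except that $Y$ need not be locally convex. In Section 3, the multiplier rule is proved in every Hausdorff $Y$ when the constraint space is finite dimensional. In Section 4, $Y$ is metrisable and not locally convex. There the rule fails for every ordering cone with a suitable constraint space, and for every infinite dimensional constraint space when the ordering cone is a ray. In Section 5, for every $p$-normed space and every cone with a bounded base, we find the exact order of the loss incurred with $m$ constraints.

The failure of scalar separation in metrisable spaces that are not locally convex is due in essence to Kalton [10], following Ribe [11], and we use it as a tool. It does not settle our question, because an operator multiplier can exist where no scalarisation does. We also borrow the reduction to $m+1$ points from semi-infinite programming [12], the dilation of a base from [1], and the Perron–Frobenius argument for the simplicity of a positive eigenvector [13].

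## 2. BASIC CONCEPTS AND RELATED RESULTS

All spaces are real. Throughout, $X$ is a linear space, $Y$ is a Hausdorff linear topological space, and $Z\neq\{0\}$ is a Hausdorff locally convex space. The cones $C\subset Y$ and $D\subset Z$ are closed, convex and pointed, and $\operatorname{int}D\ne\emptyset$. We always assume that $C$ has a bounded base $B$. This means that $B$ is nonempty, bounded and convex, $0\notin\operatorname{cl}B$, and $C=\operatorname{cone}B=\bigcup_{\lambda\geqslant0}\lambda B$.

A neighbourhood means a neighbourhood of $0$. We write $\operatorname{co}V$ for the convex hull of $V$, and $\operatorname{co}_nV$ for the set of convex combinations of at most $n$ points of $V$. The dual cone of $D$ is $D^*$, and $L^+(Z,Y)$ is the set of continuous linear $T:Z\to Y$ with $T(D)\subset C$. Recall that in any linear topological space an open convex set can be separated from a disjoint convex set by a nonzero continuous linear functional.

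**Definition 2.1:** (See [2].) A point $y_0\in M\subset Y$ is super efficient, written $y_0\in SE(M,C)$, if for every neighbourhood $V$ there is a neighbourhood $U$ with
$$\operatorname{cone}(M-y_0)\cap(U-C)\subset V.$$

Let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. We consider the problem
$$\min F(x)\quad\text{such that}\quad x\in A=\{x\in X:G(x)\cap(-D)\neq\emptyset\}.$$
A pair $(x_0,y_0)$ is a super efficient element if $x_0\in A$ and $y_0\in F(x_0)\cap SE(F(A),C)$. Put
$$\varphi(x)=(F(x)-y_0)\times G(x),\qquad K=\operatorname{cl}\operatorname{cone}\big(\varphi(X)+C\times D\big),\qquad \psi_T(x)=F(x)+T(G(x)).$$
Note that $K\supset C\times D$.

**Definition 2.2:** The problem, together with $(x_0,y_0)$, is *admissible* if

(H1) $(x_0,y_0)$ is a super efficient element;

(H2) $K$ is convex, that is, $\varphi$ is nearly $C\times D$-subconvexlike [14];

(H3) there is $(\bar y,\bar z)\in\varphi(X)$ with $\bar z\in-\operatorname{int}D$.

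**Definition 2.3:** An operator $T\in L^+(Z,Y)$ is a *multiplier* if $T(G(x_0)\cap(-D))=\{0\}$ and $y_0\in SE(\psi_T(X),C)$. The *multiplier rule holds for* $(C,D)$ if every admissible problem has a multiplier.

The next two lemmas are familiar in locally convex spaces [2, 6]. We give proofs that use no convex neighbourhoods.

**Lemma 2.1.** *A point $y_0\in M$ belongs to $SE(M,C)$ if and only if some neighbourhood $U$ satisfies*
$$\operatorname{cone}(M-y_0)\cap(U-B)=\emptyset.\tag{1}$$
*If $U$ is balanced, then (1) remains true with $M+C$ in place of $M$.*

**Proof:** Let $y_0\in SE(M,C)$. Choose a balanced neighbourhood $V$ with $(V+V)\cap B=\emptyset$, and then $U\subset V$ as in Definition 2.1. If $y=u-b$ lay in the intersection (1), then $y\in V$ and $b=u-y\in V+V$, which is impossible.

Conversely, let (1) hold with $U$ balanced. Given $V$, choose a balanced neighbourhood $V'$ with $V'+V'\subset V$, and $\varepsilon>0$ with $\varepsilon B\subset V'$. Suppose $y=u-\lambda b\in\operatorname{cone}(M-y_0)$, where $u\in V'\cap\varepsilon U$, $\lambda\geqslant0$ and $b\in B$. If $\lambda\geqslant\varepsilon$, then $y/\lambda\in U-B$. Hence $\lambda<\varepsilon$, and $y\in V$.

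Finally, if $y+\lambda b'\in U-B$ with $\lambda\geqslant0$ and $b'\in B$, then $y/(1+\lambda)\in U-B$, because $B$ is convex. This gives the last assertion. ∎

**Lemma 2.2.** *Suppose the problem is admissible, and $U$ is an open balanced neighbourhood satisfying (1) for $M=F(A)$. Then*
$$K\cap\big((U-B)\times(-D)\big)=\emptyset.$$

**Proof:** Let $(y,z)$ belong to the intersection. For small $\varepsilon>0$, the point $(y,z)+\varepsilon(\bar y,\bar z)$ of $K$ lies in the open set $(U-B)\times(-\operatorname{int}D)$. This open set therefore contains a point $\lambda(y'-y_0+c',z'+d')$ with $y'\in F(x)$, $z'\in G(x)$, $c'\in C$, $d'\in D$ and $\lambda\geqslant0$. Since $0\notin U-B$, we have $\lambda>0$. So $z'\in-D$ and $x\in A$, contrary to Lemma 2.1. ∎

**Lemma 2.3.** (See [6, Theorem 4.1].) *If $Y$ is locally convex, the multiplier rule holds for every $(C,D)$.*

**Lemma 2.4.** (See [10], and also [15, Chapter 4].) *A complete metrisable linear topological space that is not locally convex has a closed subspace carrying a continuous linear functional with no continuous linear extension to the whole space.*

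## 3. LAGRANGE CONDITIONS WITH FINITELY MANY CONSTRAINTS

Since $Y\times Z$ may contain no suitable open convex set, we carry out the separation in $\mathbb R\times Z$.

**Theorem 3.1.** *Suppose $\dim Z=m<\infty$, the problem is admissible, and $c\in B$. Then there is $k\in D^*$ such that $T=k(\cdot)c$ is a multiplier.*

*More precisely, let $U$ and $V$ be open balanced neighbourhoods with*
$$\operatorname{cone}(F(A)-y_0)\cap(U-B)=\emptyset,\qquad\operatorname{co}_{m+1}V\subset U.\tag{2}$$
*Then $k$ can be chosen so that, in addition,*
$$\operatorname{cone}(\psi_T(X)-y_0)\cap(V-B)=\emptyset.\tag{3}$$

**Proof:** Neighbourhoods satisfying (2) exist. Indeed, take $U$ from Lemma 2.1, and take $V$ so that the sum of $m+1$ copies of $V$ lies in $U$. Define
$$\Omega=\{(t,z)\in\mathbb R\times Z:(v-b+tc,\,z)\in K\text{ for some }v\in V,\ b\in B\}.$$
Then $\Omega+\mathbb R_+\times D\subset\Omega$. Taking $v=\varepsilon\bar y$ and $b=c$, we see that $(1,\varepsilon\bar z)\in\Omega$ for small $\varepsilon>0$.

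Firstly, we show that $(0,0)\notin\operatorname{co}\Omega$. Otherwise there are finitely many $(t_i,z_i)\in\Omega$, with corresponding $v_i\in V$ and $b_i\in B$, such that the linear program
$$\min\sum\lambda_it_i\quad\text{such that}\quad\lambda_i\geqslant0,\quad\sum\lambda_i=1,\quad\sum\lambda_iz_i=0$$
is feasible and has value $t\leqslant0$. It has $m+1$ equality constraints, so it has an optimal vertex $(\lambda_i)$ with at most $m+1$ nonzero entries. Then $v=\sum\lambda_iv_i\in U$ and $b=\sum\lambda_ib_i\in B$. By (H2), $(v-b+tc,0)\in K$. Adding $(-tc,0)\in K$ gives $(v-b,0)\in K$, contrary to Lemma 2.2.

Secondly, since $\mathbb R\times Z$ is finite dimensional, there is a nonzero pair $(r,k)\in\mathbb R\times Z^*$ with $rt+k(z)\geqslant0$ on $\Omega$. From $\Omega+\mathbb R_+\times D\subset\Omega$ we get $r\geqslant0$ and $k\in D^*$. If $r=0$, then $k\ne0$, so $k(\bar z)<0$, which contradicts $(1,\varepsilon\bar z)\in\Omega$. We may thus take $r=1$. As $V$ is open, $(t,z)\in\Omega$ implies $(t-\varepsilon,z)\in\Omega$ for small $\varepsilon>0$: replace $v$ by $v+\varepsilon c$. Hence
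$$t+k(z)>0,\quad\forall(t,z)\in\Omega.\tag{4}$$

Thirdly, put $T=k(\cdot)c\in L^+(Z,Y)$. If $(y,z)\in K$ and $y+Tz\in V-B$, then $(-k(z),z)\in\Omega$, contrary to (4). This proves (3).

Finally, let $z\in G(x_0)\cap(-D)$. Then $k(z)\leqslant0$ and $k(z)c\in\psi_T(x_0)-y_0$. If $k(z)<0$, then $-c$ would belong to the intersection (3). So $Tz=0$ and $y_0\in\psi_T(x_0)$. By (3) and Lemma 2.1, $T$ is a multiplier. ∎

**Corollary 3.1.** *Suppose $\dim Z<\infty$, $x_0\in A$, $y_0\in F(x_0)$, and (H2) and (H3) hold. Then $(x_0,y_0)$ is a super efficient element if and only if a multiplier exists.*

**Proof:** Necessity is Theorem 3.1. For sufficiency, note that $F(A)\subset\psi_T(X)+C$ for every $T\in L^+(Z,Y)$, and apply Lemma 2.1. ∎

**Remark 3.1.** Let $Y=L^p[0,1]$, $0\leqslant p<1$, and $B=\{y:1\leqslant y\leqslant2\text{ almost everywhere}\}$. Corollary 3.1 applies to $C=\operatorname{cone}B$. Here $Y^*=\{0\}$, so no problem satisfies the Kuhn-Tucker condition of [6, Theorem 3.1]. Nor does a discontinuous functional give (3), since its half-spaces are dense.

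## 4. LAGRANGE CONDITIONS WITH INFINITELY MANY CONSTRAINTS

When $Y$ is metrisable, we fix an $F$-norm $\Delta$ defining its topology. Thus $\Delta$ is subadditive, and $\Delta(\lambda y)\leqslant\Delta(y)$ for $|\lambda|\leqslant1$. Put $V_n=\{y\in Y:\Delta(y)<1/n\}$. The next two lemmas put Kalton's theorem in the form we need.

**Lemma 4.1.** *Suppose $Y$ is metrisable and not locally convex. Then there is a convex set $W$ with $0\notin\operatorname{cl}W$ that meets $\operatorname{co}V$ for every neighbourhood $V$.*

**Proof:** The completion $\widehat Y$ is not locally convex. Let $g$ be a functional on a closed subspace of $\widehat Y$ as in Lemma 2.4, and put $H=g^{-1}(1)$. This set is closed and misses $0$, so $\Delta\geqslant2\rho$ on $H$ for some $\rho>0$.

The set $H$ meets every open convex neighbourhood in $\widehat Y$. Otherwise some $f\in\widehat Y^*$ would satisfy $f\geqslant1$ on the affine set $H$. Then $f$ would be constant on $H$, and a multiple of $f$ would extend $g$.

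Choose $h_n\in H\cap\operatorname{co}\{y\in\widehat Y:\Delta(y)<1/n\}$. By density there is $h_n'\in\operatorname{co}V_n$ with $\Delta(h'_n-h_n)<2^{-n}\rho$. Every point of $W=\operatorname{co}\{h'_n:n\geqslant1\}$ is within $\rho$ of $H$, so $\Delta\geqslant\rho$ on $W$. ∎

**Lemma 4.2.** *Suppose $Y$ is metrisable and not locally convex. Then there are a convex cone $P\ni0$, a neighbourhood $U$, finite sets $S_n\subset V_n$, and points $w_n\in\operatorname{co}S_n$ and $b_n\in B$ such that*
$$P\cap(U-B)=\emptyset,\qquad w_n-b_n\in P\quad(n\geqslant1).\tag{5}$$

**Proof:** If $B$ meets every $\operatorname{co}V_n$, take $P=\{0\}$, $w_n=b_n\in B\cap\operatorname{co}V_n$, and $U$ disjoint from $B$.

Otherwise there is $s\in Y^*$ with $s\geqslant1$ on $B$. The closed hyperplane $\ker s$ is not locally convex, so it contains a set $W$ as in Lemma 4.1. Choose a balanced neighbourhood $U_0$ in $Y$ with $W\cap(U_0+U_0)=\emptyset$. Fix $c\in B$ and put $\tau=2s(c)$. After multiplying $W$ and $U_0$ by the same large number, we may assume that the bounded set $c-[0,\tau]B$ lies in $U_0$. Put
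$$P=\operatorname{cone}(W-c),\qquad U=\tau^{-1}U_0\cap\{y:|s(y)|<1/2\}.$$
Suppose $\lambda(w-c)=u-b$ with $\lambda\geqslant0$, $w\in W$, $u\in U$ and $b\in B$. Applying $s$ gives $\lambda>1/\tau$. Hence $w=(c-b/\lambda)+u/\lambda\in U_0+U_0$, a contradiction. It remains to take $b_n=c$ and $w_n\in W\cap\operatorname{co}V_n$. ∎

A multiplier may have infinite rank, so (5) does not by itself exclude one. The next proof constructs a problem in which any multiplier would nevertheless produce a scalar functional.

**Theorem 4.1.** *Suppose $Y$ is metrisable and not locally convex, and $C$ is any closed convex pointed cone with a bounded base. Then there are a normed space $Z$, a closed convex pointed cone $D\subset Z$ with nonempty interior, and an admissible problem with convex graphs, such that $y_0\notin SE(\psi_T(X),C)$ for every $T\in L^+(Z,Y)$.*

**Proof:** Take the objects of Lemma 4.2, and let $E$ be the linear span of $B\cup\bigcup_nS_n$. Replacing $P$ by $P\cap E$ preserves (5).

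Firstly, we norm $E$. List the points of $\bigcup_nS_n$ as $u_1,u_2,\dots$, and choose $\varepsilon_j>0$ with $\Delta(\varepsilon_ju_j)<2^{-j}$. The set $Q$ of finite sums $\sum\zeta_j\varepsilon_ju_j$ with $|\zeta_j|\leqslant1$ is totally bounded in $Y$. So $[0,1]B-[0,1]B+Q$ is bounded, convex and symmetric, and it spans $E$. Its gauge is a norm $\|\cdot\|$ on $E$. The closed unit ball $O$ contains $B$ and is bounded in $Y$, so the inclusion $E\to Y$ is continuous. Below, $E^*$ is the dual for this norm.

Secondly, we define the problem. Choose an open balanced neighbourhood $U_1$ with $U_1+U_1\subset U$, and $\theta>0$ with $\theta O\subset U_1$. Let $D$ be the norm closure of $\operatorname{cone}(B+\theta O)$. Then $B\subset\operatorname{int}D$.

Since $B$ misses $2\theta O\subset U$, there is $f_0\in E^*$ of norm one with $f_0\geqslant2\theta$ on $B$. It follows that $f_0(d)\geqslant\theta(1+\theta)^{-1}\|d\|$ on $D$, so $D$ is pointed.

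If $y\in P$, $\lambda\geqslant0$ and $y+\lambda(B+\theta O)$ meets $U_1-B$, then $y/(1+\lambda)\in U_1+U_1-B$, contrary to (5). As $U_1-B$ is open in $Y$, we conclude that
$$(P+D)\cap(U_1-B)=\emptyset.\tag{6}$$
Now put
$$X=Z=E,\qquad F(x)=x+P,\qquad G(x)=\{-x\},\qquad(x_0,y_0)=(0,0).$$
Then $A=D$ and $F(A)=P+D$, so (6) gives (H1). The set $\varphi(X)$ is a convex cone, which gives (H2). Any point $x\in B$ gives (H3).

Suppose now that $T\in L^+(Z,Y)$ and $0\in SE(\psi_T(X),C)$. Since $E=D-D$ and $C\subset E$, the operator $T$ maps $E$ into $E$. Put $N=(I-T)(E)$. Then $\psi_T(X)=N+P$, and there is an open balanced neighbourhood $U_2$ in $Y$ with
$$(N+P)\cap(U_2-B)=\emptyset.\tag{7}$$
The set $U_2$ contains a ball of $E$. Separation in $E$ therefore gives $f\in E^*$ with
$$f=0\text{ on }N,\qquad f\geqslant0\text{ on }P,\qquad f\geqslant1\text{ on }B.\tag{8}$$

Thirdly, we show that $N$ is norm dense in $\ker f$. Let $g\in E^*$ vanish on $N$, and put
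$$\lambda=\inf_{b\in B}\frac{g(b)}{f(b)},\qquad h=g-\lambda f.$$
Both $f$ and $g$ are bounded on $B$, so $\lambda$ is finite and $\inf_Bh=0$. In particular, $h\geqslant0$ on $C$. Since $h$ vanishes on $N$, we have $h=h\circ T$. Together with $T(D)\subset C$, this gives $h\geqslant0$ on $D$. But $B+\theta O\subset D$, so $h(b)\geqslant\theta\|h\|$ for all $b\in B$. Hence $h=0$. Thus every functional in $E^*$ that annihilates $N$ is a multiple of $f$, and the Hahn–Banach theorem gives the density.

Finally, $\ker f$ lies in the closure of $N$ in $Y$, so by (7) it misses $U_2-B$. Fix $c\in B$. If $u\in U_2\cap E$ had $|f(u)|\geqslant f(c)$, then $\frac{f(c)}{f(u)}u-c$ would lie in $\ker f\cap(U_2-B)$. Therefore $|f|<f(c)$ on $U_2\cap E$. For large $n$ we have $f(c)V_n\subset U_2$, so $|f|<1$ on $S_n$, and $f(w_n)<1$. However, (5) and (8) give $f(w_n)\geqslant f(b_n)\geqslant1$. This contradiction completes the proof. ∎

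When $C$ is a ray, the constraint space can be prescribed.

**Lemma 4.3.** *Suppose $\dim Z=\infty$, $e\in\operatorname{int}D$, and $\eta_1,\eta_2,\dots$ are positive numbers. Then there are $z_1,z_2,\ldots\in Z$ such that, for $t\geqslant0$ and finitely supported $(\xi_i)$,*
$$\sum\xi_iz_i\in te-D\quad\Longrightarrow\quad|\xi_i|\leqslant\eta_it\ \text{ for all }i.$$

**Proof:** The set $\Sigma=\{k\in D^*:k(e)=1\}$ separates the points of $Z$, because $D$ is closed and pointed. It therefore contains a linearly independent sequence $s_0,s_1,\dots$. All members of $\Sigma$ are bounded in absolute value by $1$ on the neighbourhood $(e-D)\cap(D-e)$. So $k_0=\sum_{j\geqslant0}2^{-j-1}s_j$ converges pointwise and belongs to $\Sigma$. Let $\Lambda$ be the span of the differences $s_j-s_0$. Each $f\in\Lambda$ satisfies $f(e)=0$, and $k_0\pm\varepsilon f\in\Sigma$ for small $\varepsilon>0$.

We choose $f_i\in\Lambda$ and $z_i\in Z$ with $f_i(z_j)=\delta_{ij}$ by induction. At stage $n$, take a nonzero $f_n\in\Lambda$ vanishing on $z_1,\dots,z_{n-1}$. It is independent of $f_1,\dots,f_{n-1}$, so a suitable $z_n$ exists.

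Replacing $z_i$ by $z_i-k_0(z_i)e$, we may assume $k_0(z_i)=0$. Rescaling each pair $(f_i,z_i)$, we may also assume $k_0\pm f_i/\eta_i\in\Sigma$. Applying these two functionals to the inclusion gives the result. ∎

**Theorem 4.2.** *Suppose $Y$ is metrisable and not locally convex, $C=\mathbb R_+c$ with $c\neq0$, and $\dim Z=\infty$. Then, for every closed convex pointed cone $D\subset Z$ with nonempty interior, there is an admissible single-valued problem such that $y_0\notin SE(\psi_T(X),C)$ for every $T\in L^+(Z,Y)$.*

**Proof:** Apply Lemma 4.2 with $B=\{c\}$. Partition the positive integers into finite sets $I_n$ so that
$$w_n=\sum_{i\in I_n}\mu_iu_i,\qquad \mu_i\geqslant0,\qquad\sum_{i\in I_n}\mu_i=1,\qquad u_i\in V_n\ \ (i\in I_n).$$
Choose $l$ with $V_l+V_l\subset U$, and $\eta_i>0$ with $\Delta(\eta_iu_i)<2^{-i}/l$. Take $e$ and $z_i$ as in Lemma 4.3, and put $g_i=z_i-\sum_{j\in I_n}\mu_jz_j$ for $i\in I_n$.

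Let $X$ consist of the pairs $(t,a)$, where $t\in\mathbb R$ and $a$ is a finitely supported real sequence. Define
$$F(t,a)=|t|c+\sum|a_i|(u_i-c),\qquad G(t,a)=-|t|e+\sum|a_i|g_i,\qquad(x_0,y_0)=(0,0).$$
The set $\varphi(X)$ is a convex cone, and $G(1,0)=-e$. So (H2) and (H3) hold.

To check (H1), let $(t,a)\in A$, where we may assume $t\geqslant0$ and $a\geqslant0$. Put $\lambda_n=\sum_{i\in I_n}a_i$, and $\xi_i=a_i-\lambda_n\mu_i$ for $i\in I_n$. Then $\sum\xi_iz_i=\sum a_ig_i\in te-D$, so $|\xi_i|\leqslant\eta_it$. Consequently
$$F(t,a)=\sum\lambda_n(w_n-c)+tc+\sum\xi_iu_i\in y+t(c+V_l),$$
where $y=\sum\lambda_n(w_n-c)\in P$. If $F(t,a)\in V_l-c$, then $y/(1+t)\in U-c$, contrary to (5). Since $F(A)$ is a cone, Lemma 2.1 gives (H1).

Every $T\in L^+(Z,Y)$ has the form $k(\cdot)c$, because $Z=D-D$. As $\sum_{i\in I_n}\mu_ig_i=0$, each $I_n$ contains an index $i$ with $k(g_i)\leqslant0$. The point $u_i-(1-k(g_i))c$ belongs to $\psi_T(X)$, and dividing it by $1-k(g_i)\geqslant1$ gives a point of $V_n-c$. Since $n$ is arbitrary, Lemma 2.1 shows that $0\notin SE(\psi_T(X),C)$. ∎

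Lemma 2.3 and Theorems 3.1, 4.1 and 4.2 combine as follows.

**Corollary 4.1.** *Suppose $Y\neq\{0\}$ is metrisable, and let the cones be as in Section 2.*

(i) *For each fixed $C$, the multiplier rule holds for all $Z$ and $D$ if and only if $Y$ is locally convex.*

(ii) *For each fixed $Z$ and $D$, the multiplier rule holds for all $C$ if and only if $Y$ is locally convex or $\dim Z<\infty$.*

**Remark 4.1.** Metrisability cannot be dropped. By [16], an infinite dimensional normed space has a linear topology between its weak and norm topologies that is not locally convex. Let $Y$ carry such a topology. The set $U$ in Lemma 2.2 contains an open norm ball $O$. Separating $K$ from $(O-B)\times(-\operatorname{int}D)$ and using (H3), we obtain a pair $(s,k)$, nonnegative on $K$, with $k\in D^*$ and $s\geqslant1$ on $B$. The functional $s$ is weakly continuous, hence continuous on $Y$. For $c\in B$, the operator $T=k(\cdot)c/s(c)$ satisfies (3) with $V=\{y:|s(y)|<1\}$. It is therefore a multiplier, as in the last step of the proof of Theorem 3.1.

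## 5. LAGRANGE MULTIPLIERS IN $p$-NORMED SPACES

In this section $Y$ is $p$-normed, where $0<p\leqslant1$. That is, its topology is given by an absolutely homogeneous function $\|\cdot\|$ satisfying $\|y+y'\|^p\leqslant\|y\|^p+\|y'\|^p$. By the Aoki–Rolewicz theorem [15], this covers every Hausdorff locally bounded space. Put
$$\alpha=\inf_{b\in B}\|b\|,\qquad\beta=\sup_{b\in B}\|b\|,\qquad\gamma_m=\sup\big\{\|y\|:y\in\operatorname{co}_m\{u:\|u\|\leqslant1\}\big\}.$$
Then $\gamma_m\leqslant m^{1/p-1}$. Disjointly supported unit vectors show that equality holds in $\ell^p$ and $L^p[0,1]$. Also,
$$\gamma_m\leqslant\gamma_{m+1}\leqslant\gamma_2\gamma_m\leqslant2^{1/p-1}\gamma_m.$$

**Definition 5.1:** The *margin* of $M$ at $y_0$ is
$$\sigma(M)=\inf\{\|y+b\|:y\in\operatorname{cone}(M-y_0),\ b\in B\}.$$

By Lemma 2.1, a point $y_0\in M$ is super efficient exactly when $\sigma(M)>0$.

**Remark 5.1.** Suppose $\sigma=\sigma(M)>0$. Let $\tau$ be the least constant such that $\|y\|\leqslant\tau\operatorname{dist}(y,-C)$ on $\operatorname{cone}(M-y_0)$. This is the trade-off constant underlying the definition in [1]. Writing $b=(y+b)-y$ gives $\alpha^p\leqslant\sigma^p(1+\tau^p)$. If $y=u-\lambda b$ lies in the cone, then $\lambda\sigma\leqslant\|u\|$, which gives $\tau^p\leqslant1+(\beta/\sigma)^p$. Since $\sigma\leqslant\beta$, the quantities $1/\sigma$ and $1+\tau$ agree up to constants depending only on $p$, $\alpha$ and $\beta$.

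**Theorem 5.1.** *Suppose $Y$ is $p$-normed and $C$ is a closed convex pointed cone with a bounded base $B$.*

(i) *Every admissible problem with $\dim Z=m<\infty$ has a multiplier $T$ of rank at most one with*
$$\sigma(\psi_T(X))\geqslant\sigma(F(A))/\gamma_{m+1}.$$

(ii) *There are $\sigma_0,L>0$, depending only on $p$, $\alpha$ and $\beta$, with the following property. For every $m\geqslant1$ there is an admissible problem with $Z=\mathbb R^m$ and $D=\mathbb R^m_+$ such that*
$$\sigma(F(A))\geqslant\sigma_0,\qquad\sigma(\psi_T(X))\leqslant L/\gamma_m\quad\text{for every }T\in L^+(Z,Y).$$

**Proof:** For (i), apply Theorem 3.1 to the open balls $U$ and $V$ of radii $\sigma(F(A))$ and $\sigma(F(A))/\gamma_{m+1}$. We prove (ii). All the constants below depend only on $p$, $\alpha$ and $\beta$.

Firstly, we dilate the cone. Fix $c\in B$, and put
$$\theta=2^{-1/p}\alpha/\beta,\qquad\delta=\theta^2/2,\qquad B_1=B-[0,\theta]B,\qquad C_1=\operatorname{cone}B_1.$$
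The set $B_1$ is convex and contains $B$. Its points have norms between $\alpha_1=2^{-1/p}\alpha$ and $\beta_1=2^{1/p}\beta$. Define
$$q(y)=\inf\{\|y+c'\|:c'\in C_1\}.$$
Then $q$ is positively homogeneous, $q^p$ is subadditive, and $q(y)\leqslant\|y\|$. Also $q(y)\leqslant q(y+c')$ for $c'\in C_1$. Since $B_1+C_1\subset[1,\infty)B_1$, we have $q\geqslant\alpha_1$ on $B_1$. Moreover,
$$\|y\|\leqslant\kappa\max\{q(y),q(-y)\},\qquad\text{where }\kappa^p=1+2(\beta_1/\alpha_1)^p.\tag{9}$$
Indeed, suppose $\|y+\lambda b\|<r$ and $\|-y+\lambda'b'\|<r$, with $b,b'\in B_1$ and $\lambda,\lambda'\geqslant0$. Then $\alpha_1(\lambda+\lambda')\leqslant2^{1/p}r$, and so $\|y\|^p\leqslant r^p+(\lambda\beta_1)^p\leqslant\kappa^pr^p$.

Secondly, we choose the data. Define $R$ and $R_1$ by
$$R^p=(2\kappa)^p(3+\beta^p),\qquad R_1^p=R^p+\beta^p.$$
Fix an integer $n\geqslant R_1(1+R_1^p)^{1/p}/(\delta\alpha_1)$, and put $\eta=n^{-1/p}$.

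By the definition of $\gamma_m$, there are $u_1,\dots,u_m$ with $\|u_i\|\leqslant R/\gamma_m$, and a probability vector $\mu^0$, such that $\|\sum\mu^0_iu_i\|\geqslant R/2$. By (9), after changing the signs of all the $u_i$ if necessary, $q(\sum\mu_i^0u_i)\geqslant R/(2\kappa)$. For $\xi\in\mathbb R^m_+$, write $|\xi|=\sum\xi_i$ and $\Phi(\xi)=\sum\xi_i(u_i-c)$. Then
$$\|\Phi(\xi)\|\leqslant R_1|\xi|,\qquad q(\Phi(\mu^0))^p\geqslant(R/2\kappa)^p-\beta^p=3.\tag{10}$$
We claim that there is a probability vector $\mu$ with
$$q\big(\delta c+\Phi(\xi)\big)\geqslant\eta\quad\text{whenever }0\leqslant\xi\leqslant\mu.\tag{11}$$

We argue by exhaustion, as for the Hahn decomposition of a measure. If the claim fails, then by homogeneity every $\nu\in\mathbb R^m_+$ admits $\xi$ with $0\leqslant\xi\leqslant\nu$ and $q(\delta|\nu|c+\Phi(\xi))\leqslant\eta|\nu|$. Starting from $\mu^0$, choose such a $\xi^j$ for $\nu=\mu^j$, and put $\mu^{j+1}=\mu^j-\xi^j$. Set
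$$s=\sum_{j=0}^{n-1}|\mu^j|\geqslant n|\mu^n|,\qquad y=\delta sc+\Phi(\mu^0-\mu^n).$$
Adding the $n$ estimates gives $q(y)^p\leqslant n\eta^p=1$. Therefore
$$(\delta s\alpha_1)^p\leqslant q(\delta sc)^p\leqslant q(y)^p+\|\Phi(\mu^0-\mu^n)\|^p\leqslant1+R_1^p.$$
By the choice of $n$, it follows that $R_1|\mu^n|\leqslant1$. Since $\delta sc\in C_1$, we obtain
$$q(\Phi(\mu^0))^p\leqslant q(\Phi(\mu^0-\mu^n))^p+\|\Phi(\mu^n)\|^p\leqslant q(y)^p+1\leqslant2.$$
This contradicts (10), and (11) is proved.

Thirdly, we define the problem. Let $X=\mathbb R\times\mathbb R^m$, $(x_0,y_0)=(0,0)$, and
$$F(t,a)=\delta|t|c+\sum_{i=1}^m\mu_i|a_i|(u_i-c)+C_1,\qquad G(t,a)=\big\{(|a_1|-|t|,\dots,|a_m|-|t|)\big\}.$$
The set $\varphi(X)$ is a convex cone, and $(1,0)$ is a Slater point. So (H2) and (H3) hold.

The set $F(A)$ is a cone. Each of its points has the form $ty+c'$, where $t\geqslant0$, $c'\in C_1$, and $y=\delta c+\Phi(\xi)$ with $0\leqslant\xi\leqslant\mu$. Here $q(y)\geqslant\eta$ by (11), and $\|y\|\leqslant R_2$, where $R_2^p=(\delta\beta)^p+R_1^p$. Let $b\in B$ and $r=\|ty+c'+b\|$. Then $r\geqslant q(ty)\geqslant t\eta$, and so
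$$\alpha_1^p\leqslant\|c'+b\|^p\leqslant r^p+(tR_2)^p\leqslant r^p\big(1+(R_2/\eta)^p\big).$$
Hence $\sigma(F(A))\geqslant\sigma_0:=\alpha_1(1+(R_2/\eta)^p)^{-1/p}$. In particular, (H1) holds.

Finally, let $T\in L^+(Z,Y)$, and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. Write $Te_i=\lambda_ib_i$ with $\lambda_i\geqslant0$ and $b_i\in B$. Then $T(\sum e_i)=\lambda b$, where $\lambda=\sum\lambda_i$ and $b\in B$. The set $\psi_T(X)$ contains
$$\delta c-\lambda b+C_1\qquad\text{and}\qquad\mu_i(u_i-c)+\lambda_ib_i+C_1\quad(1\leqslant i\leqslant m).$$

Suppose $\lambda>\theta/2$. Since $\frac\theta2(b-\theta c)\in C_1$ and $\delta=\theta^2/2$, the first set contains $-(\lambda-\theta/2)b$. So $\sigma(\psi_T(X))=0$.

Suppose instead that $\lambda\leqslant\theta/2$. Then some index $i$ satisfies $\mu_i>0$ and $\lambda_i\leqslant\theta\mu_i/2$. For this index, $\frac{\mu_i}2c-\lambda_ib_i\in C_1$, so $\psi_T(X)$ contains $\mu_i(u_i-c/2)$. Therefore $2u_i-c\in\operatorname{cone}\psi_T(X)$, and
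$$\sigma(\psi_T(X))\leqslant2\|u_i\|\leqslant2R/\gamma_m.$$
This proves (ii) with $L=2R$. ∎

**Corollary 5.1.** *Let $Y$ be $\ell^p$ or $L^p[0,1]$, $0<p<1$, ordered by any closed convex pointed cone with a bounded base. The supremum of*
$$\frac{\sigma(F(A))}{\sup\{\sigma(\psi_T(X)):T\text{ a multiplier}\}}$$
*over all admissible problems with $Z=\mathbb R^m$ and $D=\mathbb R^m_+$ lies between two positive constant multiples of $m^{1/p-1}$. The constants do not depend on $m$.*

**Remark 5.2.** The same statement holds in every $p$-normed space with $\gamma_m$ in place of $m^{1/p-1}$. Thus multipliers of higher rank never improve the order of the worst loss. That loss stays bounded as $m\to\infty$ exactly when $Y$ is normable.
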